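# When Is Confidence Calibration Free? Recalibrating Without Harming Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recalibration method can improve the confidence calibration of a classifier while making the classifier worse. The usual safeguard is to report a Bregman divergence, such as log loss or Brier score, next to the calibration error. This protects only the divergence that is reported. We study how many samples are needed to make a $k$-class model confidence-calibrated while increasing no divergence in a whole family by more than $\varepsilon$.

For three or more classes, no finite sample suffices to protect all bounded divergences, even those that treat the labels symmetrically. For all smooth divergences the cost is $k^{\Theta(\varepsilon^{-2})}$, as much as full calibration. Label symmetry removes the dependence on $k$, and the cost becomes $\exp(\Theta(\varepsilon^{-2/3}))$. For separable divergences, which include log loss and Brier score, the trade-off disappears. One polynomial-time method with $\tilde O(\varepsilon^{-2})$ samples calibrates confidence, preserves accuracy and protects all of them at once. If the model's reliability curve is monotone, it also lowers each of them by the corresponding confidence calibration error.

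## 1 Introduction

A classifier is confidence-calibrated if its top prediction is correct with the probability that it states. This is the most commonly reported form of multi-class calibration, largely because it is a one-dimensional condition that can be checked for any number of classes.

Chidambaram and Ge (2025) showed that the condition is easy to satisfy for the wrong reasons. Replacing every confidence by the overall accuracy beats the standard recalibration methods on calibration error, while log loss and Brier score deteriorate. In their experiments, histogram binning and isotonic regression usually worsen these scores too. They recommend choosing a Bregman divergence and reporting it together with the confidence calibration error that it induces.

This detects a trade-off, but does not say whether the trade-off can be avoided. Moreover, users of a model need not care about the divergence that its developer reported. With unlimited data there is no difficulty, since replacing each prediction by the conditional law of the label calibrates the model and harms no divergence. With two classes, isotonic regression gives a finite-sample version of this. For many classes we ask:

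- Can a model be confidence-calibrated from a finite sample without harming the divergences that were not reported?
- How does the number of samples depend on the family of divergences to be protected?

### 1.1 Summary of Main Contributions and Takeaways

Table 1 collects our answers. The families are defined in Section 2.

| | Smooth | Log-smooth | Bounded |
|---|---|---|---|
| **Separable** | $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ | $\varepsilon^{-2}\,\mathrm{polylog}(k/\varepsilon)$ | $\varepsilon^{-2}\,\mathrm{polylog}(k/\varepsilon)$ |
| **Symmetric** | $\exp(\Theta(\varepsilon^{-2/3}))$ | $\exp(O(\varepsilon^{-1}\log^2k))$ | impossible |
| **Arbitrary** | $k^{\Theta(\varepsilon^{-2})}$ | $\exp(\Omega(k))$ | impossible |

*Table 1: Samples needed for confidence calibration error $\varepsilon$ and harm $\varepsilon$. The first row gives upper bounds. The $\Theta$ bounds are for large $k$. The $\Omega$ bound and the impossibility hold at a constant $\varepsilon$. The middle entry assumes predicted probabilities of at least $k^{-2}$.*

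1. For $k\ge3$, every method that guarantees confidence calibration harms some bounded symmetric divergence by a constant, whatever its sample size (Theorem 3.1).
2. A single efficient method is harmless for all separable divergences (Theorem 4.1). It recovers the part of the loss that Chidambaram and Ge attribute to confidence miscalibration (Corollary 4.2).
3. For smooth divergences, the sample complexity is governed by the covering number of the simplex modulo the symmetries of the family (Theorem 4.3). On the scale of log loss, symmetry separates quasi-polynomial from exponential cost (Theorem 4.4).

The takeaway is that **confidence calibration escapes the curse of dimensionality only because the generalization metrics in common use have special structure**. Without that structure, a harmless repair of the confidence is as expensive as a repair of the whole probability vector.

### 1.2 Related Work

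**Binary recalibration.** Isotonic regression is optimal on its sample for all proper losses simultaneously (Barlow and Brunk, 1972). Okoroafor, Kleinberg and Kim (2025) compete with a benchmark on all binary proper losses at near-optimal rates, using the threshold representation of Schervish (1989) and Kleinberg et al. (2023). Hu, Tian and Yang (2026) give optimal online recalibration for binary outcomes, and treat the multi-class case experimentally.

**Multi-class recalibration.** Gupta and Ramdas (2022) prove distribution-free top-label guarantees for binning, but do not control the loss of the full probability vector. Gopalan, Hu and Rothblum (2024) and Bairaktari and Nguyen (2025) obtain relaxations of full calibration while protecting the squared loss. Calibrating several of the largest probabilities goes back at least to Gupta et al. (2021).

**Omniprediction.** The closest work is by Rivkin, Okoroafor and Kim (2026). They determine the dependence on $\varepsilon$ of omniprediction for Lipschitz losses at fixed $k$. They also show that, for $k\ge3$, no finite sample suffices to compete with two hypotheses on all bounded proper losses. Our only benchmark is the given model, which can be matched by doing nothing. We show that adding confidence calibration already makes the task impossible, and we determine what symmetry and separability save when $k$ is large. Like theirs, our lower bounds hide independent signs in the labels.

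**Techniques.** Theorem 4.1 follows the loss outcome indistinguishability approach of Gopalan et al. (2023). Lemma B.1 is a version of known multi-objective forecasting guarantees (Lee et al., 2022; Noarov et al., 2025), proved with the Prod update of Cesa-Bianchi, Mansour and Stoltz (2007). We do not claim that lemma as new.

## 2 Preliminaries

**Notation.** Let $\Delta\subset\mathbb R^k$ be the probability simplex, $e_y$ its vertices and $\|\cdot\|$ the Euclidean norm. For $p\in\Delta$, let $h(p)=\max_ip_i$, and let $c(p)$ be the first index attaining the maximum. The letter $C$ denotes absolute constants that may change from line to line.

**Calibration.** A model produces a prediction $g=g(X)\in\Delta$ for a label $Y\in[k]$. A *recalibrator* receives independent copies of $(g,Y)$ and returns a map $f:\Delta\to\Delta$, which may randomize at prediction time. We also write $f$ for its prediction on a fresh example. With the training sample fixed, its confidence calibration error is
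$$\mathrm{CE}(f)=\mathbb E\Big[\big(\mathbb P(Y=c(f)\mid h(f))-h(f)\big)^2\Big].$$

**Bregman divergences.** A *potential* is a continuous convex function $\phi$ on $[0,1]^k$ that is $C^1$ on $(0,1]^k$. Its divergence and loss are
$$d_\phi(x,p)=\phi(x)-\phi(p)-\langle\nabla\phi(p),x-p\rangle,\qquad L_\phi(f)=\mathbb E\,d_\phi(e_Y,f),$$
extended to boundary predictions by limits. We use the identity
$$d_\phi(x,p)-d_\phi(x,q)=d_\phi(q,p)+\langle\nabla\phi(q)-\nabla\phi(p),\,x-q\rangle .\tag{2.1}$$
The right side is affine in $x$. So if $Y\sim\eta$, the expected difference in loss between $p$ and $q$ is $d_\phi(\eta,p)-d_\phi(\eta,q)$.

A potential is *symmetric* if it is invariant under permutations of the coordinates. It is *separable* if $\phi(p)=\sum_iF(p_i)$ for a convex $F$. Brier score, log loss and the Tsallis scores are separable, while the spherical score is symmetric but not separable. We consider three normalizations.

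- *Bounded:* $\phi$ is $C^1$ on $[0,1]^k$, and $d_\phi(e_y,p)\le1$ for all $y$ and all $p\in\Delta$.
- *Smooth:* $\nabla\phi$ is 2-Lipschitz. Then $d_\phi(x,p)\le\|x-p\|^2$, and Brier score is the extreme case.
- *Log-smooth:* $\phi$ is $C^2$ on $(0,1]^k$, and $\sum_jp_j|\partial_i\partial_j\phi(p)|\le1$ for every $i$. Then $d_\phi\le\mathrm{KL}$ on $\Delta$ (Appendix D), and log loss is the extreme case.

**Definition 2.1.** For a family $\Phi$ of potentials, $n(\Phi,\varepsilon)$ is the least sample size at which some recalibrator satisfies, for every distribution of $(g,Y)$,
$$\mathbb E\,\mathrm{CE}(f)\le\varepsilon\qquad\text{and}\qquad\mathbb E\sup_{\phi\in\Phi}\big[L_\phi(f)-L_\phi(g)\big]\le\varepsilon .$$

We call $L_\phi(f)-L_\phi(g)$ the *harm*. In all our lower bounds, the harmed divergence does not depend on the sample, and the recalibrator may know the distribution of $g$.

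## 3 A Pitfall That No Recalibrator Avoids

One might hope that a sufficiently careful method, given enough data, would be safe for every divergence. Three classes are enough to rule this out.

**Theorem 3.1.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $k\ge3$ and $n\ge1$, and suppose that a recalibrator using $n$ samples has $\mathbb E\,\mathrm{CE}(f)\le\varepsilon_0$ for every distribution. Then there are a finitely supported distribution and a bounded, symmetric, strictly convex, infinitely differentiable potential $\phi$ such that
$$\mathbb E\,L_\phi(f)>L_\phi(g)+\varepsilon_0 .$$

The proof is in Appendix A. The model is slightly overconfident on average, so the recalibrator must lower most confidences. On about half of its many distinct predictions, however, the model is underconfident, and the sample does not reveal which half. The predictions lie on a circle, so a convex potential can reward exactly that half.

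**Remark 3.2.** The theorem fails for $k=2$. There every symmetric potential agrees on $\Delta$ with a separable one, and Theorem 4.1 applies.

## 4 Main Theoretical Results

### 4.1 Separable Divergences

Let $\phi(p)=\sum_iF(p_i)$, and let $\nu=dF'$ be the curvature measure of $F$. For a sample size parameter $n$, put $\tau=1/(k\lceil\sqrt n\rceil^2)$ and
$$\|F\|=\int_0^1\min(1,t/\tau)\,\nu(dt).$$
If $\phi$ is bounded, then $\|F\|\le F'(1)-F'(0)=d_\phi(e_1,e_2)\le1$. If $\phi$ is log-smooth, then $\|F\|\le1+\log(1/\tau)$.

We compete with more than the original model. For nondecreasing maps $a,b:[0,1]\to[0,1]$, let $g_{a,b}$ be obtained from $g$ by applying $a$ to coordinate $c(g)$ and $b$ to the other coordinates. This vector need not sum to one, but its loss $L_\phi(g_{a,b})$ is still defined.

**Theorem 4.1.** Let $n\ge200$, let $\Phi_0$ be any finite family of bounded potentials, and put $\Lambda=\log(kn(1+|\Phi_0|))$. There is a recalibrator that uses $2n$ samples, runs in time polynomial in $n$, $k$ and $|\Phi_0|$, and satisfies the following for every distribution.

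1. $\mathbb E\,\mathrm{CE}(f)\le C\Lambda/\sqrt n$.
2. The expected drop in accuracy, and the expected largest harm over $\Phi_0$, are at most $C\sqrt{\Lambda/n}$.
3. With the supremum taken over all separable potentials and all nondecreasing $a,b$,
$$\mathbb E\sup_{F,a,b}\frac{L_\phi(f)-L_\phi(g_{a,b})}{\|F\|}\le C\sqrt{\Lambda/n}.$$

If part 3 is required only for smooth separable potentials, then $k$ can be deleted from $\Lambda$, with $\|F\|$ replaced by $2$.

The proof is in Appendix B. Taking $a$ and $b$ to be the identity gives the first row of Table 1. Part 2 shows that any divergence named in advance is cheap to protect, including each one that appears in Theorem 3.1.

Chidambaram and Ge prove that the confidence calibration error is a lower bound on the full calibration error, and hence accounts for part of the loss. That part can actually be removed, for all separable divergences at once.

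**Corollary 4.2.** Suppose that the reliability curve $a(t)=\mathbb P(Y=c(g)\mid h(g)=t)$ is nondecreasing. The predictor of Theorem 4.1 satisfies
$$L_\phi(f)\le L_\phi(g)-\mathbb E\,d_F\big(a(h(g)),h(g)\big)+\|F\|\,\xi$$
for all separable $\phi$ with $L_\phi(g)<\infty$, where $\xi$ does not depend on $\phi$ and $\mathbb E\,\xi\le C\sqrt{\Lambda/n}$.

*Proof.* Take $b$ to be the identity. Only the top coordinate changes. Conditioning on $h(g)$ and using (2.1) gives $L_\phi(g)-L_\phi(g_{a,b})=\mathbb E\,d_F(a(h(g)),h(g))$. Now apply part 3. ∎

### 4.2 Smooth Divergences

Let $\Phi_{\rm all}$ be the family of all smooth potentials, and let $\Phi_{\rm sym}$ consist of the symmetric ones. Let $\mathcal N_{\rm all}(k,r)$ be the Euclidean covering number of $\Delta$ at radius $r$. Let $\mathcal N_{\rm sym}(k,r)$ be that of the sorted simplex $\{p\in\Delta:p_1\ge\dots\ge p_k\}$. In both cases the centers lie in the set being covered.

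**Theorem 4.3.** For $k\ge3$, all $\varepsilon$ below an absolute constant, and $\bullet\in\{\mathrm{all},\mathrm{sym}\}$,
$$\varepsilon\,\mathcal N_\bullet(k-2,\,C\varepsilon)\ \le\ n(\Phi_\bullet,\varepsilon)\ \le\ \frac C\varepsilon\,\mathcal N_\bullet(k,\,\varepsilon/C).$$
In particular,
$$n(\Phi_{\rm sym},\varepsilon)=\exp\big(\Theta(\varepsilon^{-2/3})\big)\ \text{ for }k\ge\varepsilon^{-2/3},\qquad n(\Phi_{\rm all},\varepsilon)=k^{\Theta(\varepsilon^{-2})}\ \text{ for }k\ge\varepsilon^{-4}.$$
The two upper bounds hold for every $k$.

The proof is in Appendix C. The upper bound for $\Phi_{\rm all}$ comes from binning the whole simplex, which also makes the squared *full* calibration error at most $\varepsilon$. So asking only for confidence calibration saves at most a constant factor in the exponent.

For $\Phi_{\rm sym}$, we bin the sorted prediction and learn the distribution of the *rank* of the true label. Sorted probability vectors resemble integer partitions, and their metric entropy is bounded independently of $k$.

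### 4.3 Divergences on the Scale of Log Loss

Smooth divergences barely notice small probabilities. Log-smooth divergences do, and for them the effect of symmetry is visible at constant accuracy.

**Theorem 4.4.** Consider models whose predicted probabilities are all at least $k^{-2}$.

1. For the symmetric log-smooth potentials and $\varepsilon\le1$, we have $n(\Phi,\varepsilon)\le\exp(C\varepsilon^{-1}\log^2k)$.
2. There is an absolute constant $\varepsilon_1>0$ such that $n(\Phi,\varepsilon_1)\ge\exp(\Omega(k))$ for the log-smooth potentials and all large $k$. This holds even for those with $\frac14\mathrm{KL}\le d_\phi\le\frac34\mathrm{KL}$.

The proof is in Appendix D. Log loss itself can be protected with polylogarithmically many samples, but protecting everything within a constant factor of it takes exponentially many.

## 5 Conclusion

Whether confidence calibration must cost generalization depends on the structure of the metrics to be protected. For separable divergences it need not, so the degradation observed for standard methods is avoidable. For unrestricted divergences it is unavoidable. This gives a formal reason to choose the generalization metric before recalibrating.

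Several points remain open. Our bounds are worst-case, the constants in the lower bounds are small, and we report no experiments. The predictor of Theorem 4.1 is randomized, and we do not claim that its dependence on $\varepsilon$ is optimal. For fixed $k$, Theorem 4.3 determines the exponent of $1/\varepsilon$ only up to an additive constant. We have no lower bound matching part 1 of Theorem 4.4.

## A Proofs for Section 3

All three lower bounds use the following lemma. Write $u=e_1-e_2$.

**Lemma A.1.** Let $0<s\le1/20$. Let $z_1,\dots,z_N\in\Delta$ be distinct points with first coordinate in $[\frac12,\frac12+\frac s4]$, second coordinate in $[\frac14,\frac13]$, and all other coordinates at most $\frac13$. Suppose that $\phi_\sigma=\phi_*+\sum_i\sigma_ib_i$ is a potential for every $\sigma\in\{\pm1\}^N$. Suppose also that there are positive numbers $m,K,D,H$ such that, for all $i,\sigma,y$ and $q\in\Delta$:

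- (a) $\langle\nabla b_i(z_i),u\rangle\ge m$;
- (b) $\langle\nabla b_i(q),u\rangle\le Km\,\mathbf 1\{h(q)\ge\frac12-\frac s4\}$;
- (c) $d_{\phi_\sigma}(z_i-su,z_i)\le D$ and $d_{\phi_\sigma}(e_y,z_i)\le H$.

Let a recalibrator use $n\le\theta N$ samples and have $\mathbb E\,\mathrm{CE}(f)\le\varepsilon$ for every distribution. Then there are a $\sigma$ and a distribution with $g$ uniform on $\{z_i\}$ for which
$$\mathbb E\,L_{\phi_\sigma}(f)-L_{\phi_\sigma}(g)\ \ge\ \frac m8\Big(1-\theta-\frac{2K(\sqrt\varepsilon+\theta)}s\Big)-D-\theta H .\tag{A.1}$$

*Proof.* Draw $\sigma$ uniformly. Let $g$ be uniform on $\{z_i\}$, and given $g=z_i$ let $Y$ have law
$$\eta_i=\bar\eta_i+\sigma_iu/8,\qquad\bar\eta_i=z_i-su .$$
These are probability vectors, and every coordinate of $\bar\eta_i$ is at most $\frac12-\frac{3s}4$.

Let $I$ be the index of the test point, and let $Q=f(z_I)$. Let $U$ be the event that $z_I$ does not occur in the training sample, so that $\mathbb P(U^c)\le\theta$. Given $U$ and $I=i$, the sign $\sigma_i$ is uniform and independent of $Q$ and the other signs.

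*The recalibrator must lower the confidence.* Let $A=\{h(Q)\ge\frac12-\frac s4\}$. This event depends only on the reported confidence, so Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\big[\mathbf 1_A\,(h(Q)-\mathbf 1\{Y=c(Q)\})\big]\le\sqrt\varepsilon .$$
On $U$, the conditional law of $Y$ given $(I,Q)$ is $\bar\eta_I$. The left side is therefore at least $\frac s2\mathbb P(A\cap U)-\theta$. Hence
$$\mathbb P(A\cap U)\le2(\sqrt\varepsilon+\theta)/s .\tag{A.2}$$

*Lowering it is harmful.* Write $d=d_{\phi_\sigma}$. By (2.1), the expected harm of predicting $q$ at $z_i$ is
$$d(\eta_i,q)-d(\eta_i,z_i)=d(\bar\eta_i,q)-d(\bar\eta_i,z_i)+\frac{\sigma_i}8\langle\nabla\phi_\sigma(z_i)-\nabla\phi_\sigma(q),u\rangle .$$
The first two terms on the right sum to at least $-D$. On $U$, averaging the last term over $\sigma_i$ leaves
$$\tfrac18\langle\nabla b_i(z_i)-\nabla b_i(q),u\rangle\ge\tfrac m8(1-K\mathbf 1_A).$$
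On $U^c$, the harm is at least $-H$. Together with (A.2), this proves (A.1) on average over $\sigma$, and hence for some $\sigma$. ∎

**Proof of Theorem 3.1.** Put $s=10^{-4}$, $\theta=10^{-7}$ and $\varepsilon_0=10^{-13}$, and take $N\ge n/\theta$.

Consider the circle of points in $\Delta$ that are supported on the first three labels and have squared norm $\rho^2=0.38$. It passes through $(0.5,0.3,0.2)$, and the first coordinate varies along it there. Choose $z_1,\dots,z_N$ on this circle, close to that point, with first coordinate in $[\frac12,\frac12+\frac s4]$. These points are sorted, so their orbits $O_i$ under permutations are disjoint.

For a small $\iota>0$ and $z\in\bigcup_iO_i$, define on $\mathbb R^k$
$$\psi_0(p)=(\|p\|^2-\rho^2-\iota)_+,\qquad A_z(p)=\langle p,z\rangle-\rho^2+\iota .$$
Suppose that $A_z(p)>\psi_0(p)$, and write $v=p-z$ and $t=\langle v,z\rangle$. Then $t+\iota>0$ and $t+\iota>2t+\|v\|^2-\iota$, so $\|v\|^2<3\iota$. For small $\iota$, the functions $(A_z-\psi_0)_+$ therefore have disjoint supports.

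Let $B_i=\sum_{z\in O_i}(A_z-\psi_0)_+$. By disjointness,
$$\psi_\sigma:=\psi_0+\sum_i\frac{1+\sigma_i}2B_i=\max\Big(\psi_0,\ \max_{i:\sigma_i=1}\max_{z\in O_i}A_z\Big).$$
So $\psi_\sigma$ is convex and symmetric. Near $\Delta$ it is $2.1$-Lipschitz, and each $B_i$ is $3.1$-Lipschitz. Near $z_i$, the function $B_i$ is affine with gradient $z_i$.

Let a tilde denote convolution with a smooth radial probability density of sufficiently small support. Set
$$\phi_\sigma=\tilde\psi_\sigma/10+\iota\|p\|^2,\qquad b_i=\tilde B_i/20 .$$
Then $\phi_\sigma$ is symmetric, strictly convex and infinitely differentiable. Its gradient has norm at most $\frac14$ on $\Delta$, so $d_{\phi_\sigma}(x,p)\le\frac12\|x-p\|$. In particular $\phi_\sigma$ is bounded, and (c) holds with $D=s$ and $H=1$.

Since $\langle z_i,u\rangle\ge\frac16$, condition (a) holds with $m=1/120$. For small $\iota$, the function $b_i$ vanishes outside the $\frac s4$-neighborhood of $O_i$. Also $\langle\nabla b_i,u\rangle\le\frac14$ on $\Delta$. So (b) holds with $K=30$. The right side of (A.1) exceeds $6\cdot10^{-4}>\varepsilon_0$. ∎

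## B Proofs for Section 4.1

**Lemma B.1.** Let $\mathcal T$ be a finite family of functions $T(g,p,y)\in[-1,1]$. Let $q\mapsto[q]$ be a map from $\Delta$ to itself such that
$$\sum_yq_y\,T(g,[q],y)\le0\qquad\text{for all }T,g,q.\tag{B.1}$$
From $n\ge2$ samples one can construct a randomized predictor $f$, with values in the range of $[\cdot]$, that has the following property. There is a function $Z\ge1$ of the sample, with $\mathbb EZ\le C\log(n|\mathcal T|)$, such that for all $T\in\mathcal T$,
$$\mathbb E\,T(g,f,Y)\le C\Big(\sqrt{Z\,\mathbb E\,T(g,f,Y)^2/n}+Z/n\Big).$$
The expectations in this display are over a fresh example. The construction is polynomial-time given evaluations of $\mathcal T$ and $[\cdot]$.

*Proof.* Keep a weight $W_{T,\lambda}$, initially $1$, for each $T\in\mathcal T$ and each $\lambda\in\{2^{-1},\dots,2^{-\lceil\log_2n\rceil}\}$. Let $N$ be the number of weights. Process the examples $(g_t,Y_t)$ in order.

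*Choosing the predictor.* Before round $t$, put
$$V_t=\sum W_{T,\lambda}\,\lambda T\Big/\sum W_{T,\lambda}.$$
On input $g$, run exponential weights over the $k$ labels for $J=\lceil2n^2\log k\rceil$ steps. When its current distribution is $q_j$, give it the gain vector $V_t(g,[q_j],\cdot)$. By (B.1), its own expected gain is at most zero at each step. Its regret is at most $\sqrt{2J\log k}$, so
$$\frac1J\sum_jV_t(g,[q_j],y)\le\frac1n\qquad\text{for every }y.$$
Let $f_t(g)$ be uniform on $[q_1],\dots,[q_J]$.

*Updating the weights.* Let $\bar T_t$ be the average of $T(g_t,p,Y_t)$ over $p\sim f_t(g_t)$. Multiply $W_{T,\lambda}$ by $1+\lambda\bar T_t$. The total weight grows by a factor of at most $1+1/n$ in each round. Hence $\prod_t(1+\lambda\bar T_t)\le eN$ for every $T$ and $\lambda$. The output $f$ uses $f_t$ for a uniformly random $t$, drawn afresh for each prediction.

*Passing to the population.* Let $\mu_t$ and $v_t$ be the population means of $T$ and $T^2$ under $f_t$. For $x\ge-\frac12$ we have $(1+x)^{-1}\le1-x+2x^2$. Therefore
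$$M_{T,\lambda}=\prod_t\frac{\exp(\lambda\mu_t-2\lambda^2v_t)}{1+\lambda\bar T_t}$$
is the final value of a supermartingale started at $1$. Put $Z=\log(eN)+\log(1+\sum M_{T,\lambda})$. By Jensen's inequality, $\mathbb EZ\le C\log(n|\mathcal T|)$. For every $T$ and $\lambda$,
$$\lambda\,\mathbb ET-2\lambda^2\,\mathbb ET^2\le Z/n .$$
Choose $\lambda$ within a factor of two of $\min\{\frac12,\sqrt{Z/(2n\,\mathbb ET^2)}\}$. ∎

**Proof of Theorem 4.1.** Put $B=\lceil\sqrt n\rceil$ and $M=kB^2=1/\tau$.

*Rounding.* Given $q\in\Delta$, let $q'=(1-\frac4B)q+\frac4{Bk}\mathbf 1$ and $c=c(q')$. Then $q'_c\le1-2/B$. Raise coordinate $c$ to $(\lceil Bq'_c\rceil+1)/B$, and scale the other coordinates down to keep the sum equal to one. The scaling factor is at least $\frac13$. Finally, round each of the other coordinates up or down to a multiple of $1/M$, preserving their sum.

The result $[q]$ has coordinates that are positive multiples of $1/M$, and its largest coordinate is a multiple of $1/B$. The three steps give
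$$\|[q]-q\|_1\le\frac8B+\frac4B+\frac1{B^2}\le\frac{13}B .$$

*Tests.* For a set of labels $A=A(g,p)$, let
$$R_A=\sum_{i\in A}(\mathbf 1\{y=i\}-p_i)\in[-1,1].$$
Use the first $n$ examples only to record the set $S$ of observed values of $g_Y$ and $h(g)$. Include the two tests $\frac12(\pm R_A-13/B)$ for each of the following sets $A$:

- $\{c(p)\}$ and $\{c(g)\}$;
- $\{i:p_i>j/M\}$, for $0\le j\le M$;
- $\{i\ne c(g):g_i\ge s\}$ and $\{i=c(g):g_i\ge s\}$, for $s\in S$.

Also include the tests
$$\tfrac12\mathbf 1\{h(p)=j/B\}\,(\pm R_{\{c(p)\}}-13/B)\qquad(1\le j\le B),$$
$$\tfrac12\big(d_\phi(e_y,p)-d_\phi(e_y,g)-13/B\big)\qquad(\phi\in\Phi_0).$$

The tests involving $R_A$ satisfy (B.1) because $\|[q]-q\|_1\le13/B$. For the last family, let $p=[q]$ and $w_y=d_\phi(e_y,p)-d_\phi(e_y,q)\in[-1,1]$. Then $\langle p,w\rangle\le0$, so
$$d_\phi(q,p)=\langle q,w\rangle\le\langle q-p,w\rangle\le13/B,$$
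which gives (B.1).

Apply Lemma B.1 to the remaining $n$ examples. Then $\mathbb EZ\le C\Lambda$, and $|\mathbb ER_A|\le\delta:=C\sqrt{Z/n}$ for every listed set $A$.

*Part 1.* Let $P_j=\mathbb P(h(f)=j/B)$ and $r_j=|\mathbb E[\mathbf 1\{h(f)=j/B\}R_{\{c(f)\}}]|$. The lemma gives
$$r_j\le\min\Big\{P_j,\ C\big(P_j/B+\sqrt{ZP_j/n}+Z/n\big)\Big\}.$$
Treating the cases $P_j\le Z/n$ and $P_j>Z/n$ separately, we get $r_j^2/P_j\le C(P_j/B^2+Z/n)$. Hence
$$\mathrm{CE}(f)=\sum_jr_j^2/P_j\le CZ/\sqrt n .$$

*Part 2.* The claim for $\Phi_0$ follows from the last family of tests. For accuracy, $p_{c(g)}\le p_{c(p)}$ implies
$$\mathbf 1\{y=c(g)\}-\mathbf 1\{y=c(p)\}\le R_{\{c(g)\}}-R_{\{c(p)\}},$$
whose mean is at most $2\delta$.

*Part 3.* Let $v$ be $g_{a,b}$ with every coordinate below $\tau$ raised to $\tau$. This increases the loss by at most
$$k\,d_F(0,\tau)=k\int_0^\tau t\,\nu(dt)\le\|F\|/n .$$
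For a prediction $p$ of $f$, both $p$ and $v$ lie in $[\tau,1]^k$. Applying (2.1) with the roles of the two points exchanged, and dropping the term $-d_\phi(p,v)$, gives
$$\begin{aligned}d_\phi(e_y,p)-d_\phi(e_y,v)&\le\sum_i(\mathbf 1\{y=i\}-p_i)\big(F'(v_i)-F'(p_i)\big)\\&=\int_\tau^1\big(R_{\{i:v_i>t\}}-R_{\{i:p_i>t\}}\big)\,\nu(dt).\end{aligned}\tag{B.2}$$
The set $\{i:p_i>t\}$ is a listed set, because the $p_i$ are multiples of $1/M$.

Since $a$ and $b$ are nondecreasing, $\{i:v_i>t\}$ is the disjoint union of $\{i\ne c(g):g_i\in I\}$ and $\{i=c(g):g_i\in I'\}$. Here $I$ and $I'$ are upper intervals of $[0,1]$. Let $s$ be the least element of $S\cap I$, with $s=\infty$ if there is none. Then
$$R_{\{i\ne c(g):g_i\in I\}}\le R_{\{i\ne c(g):g_i\ge s\}}+\mathbf 1\{g_y\in I,\ g_y<s\}.$$
The last event is that $g_y$ lies in an interval containing no point of $S$. The same argument applies to $I'$, with $h(g)$ in place of $g_y$.

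Let $\delta'$ be the largest probability that $g_Y$, or $h(g)$, lies in an interval that misses $S$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb E\delta'\le C/\sqrt n$. The integrand in (B.2) has mean at most $3\delta+2\delta'$, uniformly in $t$, $a$ and $b$. Thus
$$L_\phi(f)-L_\phi(g_{a,b})\le(3\delta+2\delta'+1/n)\,\|F\|,$$
which proves part 3.

*Removing $k$.* For smooth separable potentials, $\nu$ has density at most $2$. Use the thresholds $j/n$ in place of $j/M$, so that there are $O(n+|\Phi_0|)$ tests. Take $v=g_{a,b}$, and integrate over $[0,1]$ in (B.2). Replacing $\{i:p_i>t\}$ by $\{i:p_i>\lfloor nt\rfloor/n\}$ changes the integral by at most
$$\sum_i|\mathbf 1\{y=i\}-p_i|\cdot\frac2n\le\frac4n .$$
The rest of the proof is unchanged. ∎

## C Proofs for Section 4.2

### C.1 Upper Bound

**Lemma C.1.** Suppose that the possible predictions are partitioned into $N$ cells. If every potential in $\Phi$ is symmetric, it suffices to partition the sorted predictions. Suppose that each cell has a center $z\in\Delta$ with
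$$d_\phi(e_y,z)\le d_\phi(e_y,p)+\varepsilon/2$$
for all $p$ in the cell, all $y$ and all $\phi\in\Phi$. Then $n(\Phi,\varepsilon)\le CN/\varepsilon$ for smooth families, and $n(\Phi,\varepsilon)\le CkN/\varepsilon$ for log-smooth families.

*Proof.* In the symmetric case, sort $g$ and replace $Y$ by its position in the sorted order. Make a prediction for this problem, and then undo the sorting. Symmetric losses are unchanged by this operation. So is $\mathrm{CE}$, provided that the prediction has a unique largest coordinate. We ensure this by an arbitrarily small perturbation, which the constants absorb.

Let $\bar\eta$ be the conditional law of the label in a cell, and predict an estimate $\hat\eta$ of it. By (2.1) and Jensen's inequality,
$$L_\phi(f)-L_\phi(g)\le\varepsilon/2+\mathbb E\,d_\phi(\bar\eta,\hat\eta),\qquad\mathrm{CE}(f)\le\mathbb E\|\bar\eta-\hat\eta\|^2 .$$

Suppose that the cell contains $m$ training examples. In the smooth case, use the empirical frequencies, or any vector if $m=0$. Then $d_\phi(\bar\eta,\hat\eta)\le\|\bar\eta-\hat\eta\|^2$, and the latter has mean at most $2/(m+1)$.

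In the log-smooth case, use the add-one estimator. Both $d_\phi(\bar\eta,\hat\eta)$ and $\|\bar\eta-\hat\eta\|^2$ are at most $\mathrm{KL}(\bar\eta\|\hat\eta)\le\chi^2(\bar\eta\|\hat\eta)$. The inequality
$$\mathbb E\frac1{1+\mathrm{Bin}(m,x)}\le\frac1{(m+1)x}$$
shows that this $\chi^2$ divergence has mean at most $k/(m+1)$.

Applying the same inequality to the number of examples in each cell gives total errors of at most $2N/n$ and $kN/n$, respectively. ∎

Since $0\le d_\phi(q,p)\le\langle\nabla\phi(q)-\nabla\phi(p),q-p\rangle$, identity (2.1) gives
$$|d_\phi(e_y,p)-d_\phi(e_y,q)|\le\min\big\{2\sqrt2\,\|\nabla\phi(p)-\nabla\phi(q)\|,\ 4\|\nabla\phi(p)-\nabla\phi(q)\|_\infty\big\}.\tag{C.1}$$
For smooth $\phi$, this is at most $6\|p-q\|$. A cover of radius $\varepsilon/12$ in Lemma C.1 proves the upper bound of Theorem 4.3.

### C.2 Lower Bound

The difficulty is to build bumps that are both smooth and symmetric, because the distance to an orbit has kinks. We use the regularization of Lasry and Lions (1986). If $w:\mathbb R^k\to\mathbb R$ is bounded and 1-Lipschitz, and $\lambda>0$, then
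$$\tilde w(x)=\sup_{x'}\inf_{x''}\Big\{w(x'')+\frac{\|x'-x''\|^2}{4\lambda}-\frac{\|x-x'\|^2}{2\lambda}\Big\}$$
is 1-Lipschitz, has a $(1/\lambda)$-Lipschitz gradient, and satisfies $w-\lambda\le\tilde w\le w$. The formula shows that $\tilde w$ inherits the permutation symmetries of $w$.

Let $0<r\le1/20$. Choose a maximal $10r$-separated set $t_1,\dots,t_N$ in the simplex on $k-2$ labels, or in its sorted part for $\Phi_{\rm sym}$. Then $N\ge\mathcal N_\bullet(k-2,10r)$. Put $z_i=(0.5,\,0.3,\,0.2\,t_i)$.

Let $O_i=\{z_i\}$ for $\Phi_{\rm all}$, and let $O_i$ be the orbit of $z_i$ for $\Phi_{\rm sym}$. The distance between two orbits equals the distance between their sorted representatives. So in both cases the sets $O_i$ are at least $2r$ apart.

Regularize $w_i=\min(\mathrm{dist}(\cdot,O_i),r)$ with $\lambda=r/4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Define
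$$b_i(p)=\kappa r\,\chi\big(\tilde w_i(p)/r\big)\,\big(h(p)-\tfrac12\big).$$
The cutoff equals $1$ within distance $r/4$ of $O_i$, and it vanishes beyond distance $3r/4$. In particular, the supports of the $b_i$ are disjoint.

Within distance $r$ of $O_i$, the largest coordinate is unique. So $h$ is locally linear there, and $|h-\frac12|\le r$. On this region,
$$\nabla b_i=\kappa\,\chi'(\tilde w_i/r)\,(h-\tfrac12)\,\nabla\tilde w_i+\kappa r\,\chi(\tilde w_i/r)\,\nabla h .$$
Thus $\|\nabla b_i\|\le C\kappa r$, and $\nabla b_i$ is locally $C\kappa$-Lipschitz. By disjointness, $\sum_i\sigma_i\nabla b_i$ is locally $C\kappa$-Lipschitz on $\mathbb R^k$, and hence globally so. Fix an absolute constant $\kappa>0$ with $C\kappa\le\frac12$. Then
$$\phi_\sigma(p)=\tfrac12\|p\|^2+\sum_i\sigma_ib_i(p)$$
belongs to $\Phi_\bullet$ for every $\sigma$.

We have $\nabla b_i(z_i)=\kappa re_1$. Provided that $r\le s/4$, Lemma A.1 applies with $m=\kappa r$, an absolute constant $K$, $D=2s^2$ and $H=2$. Choose
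$$\theta=\varepsilon,\qquad s=16K\sqrt\varepsilon,\qquad r=16(512K^2+4)\,\varepsilon/\kappa .$$
For small $\varepsilon$, we have $s\le1/20$ and $r\le s/4$. The right side of (A.1) is then at least
$$\kappa r/16-2s^2-2\varepsilon=2\varepsilon .$$
So no recalibrator with $n\le\varepsilon N$ samples succeeds. This proves the lower bound of Theorem 4.3.

### C.3 Covering Numbers

**The simplex.** The empirical distribution of $m$ draws from $p$ has mean squared distance at most $1/m$ from $p$. Hence $\mathcal N_{\rm all}(k,m^{-1/2})\le k^m$.

Conversely, split the labels into $m$ groups of size $q=\lfloor k/m\rfloor$, and put mass $1/m$ on one label from each group. A greedy code gives at least $(q/4)^{m/2}$ such vectors, any two of which differ in at least $m/2$ groups. Their distances are at least $m^{-1/2}$. Take $m$ to be a small constant times $\varepsilon^{-2}$. This gives $\log\mathcal N_{\rm all}(k-2,C\varepsilon)=\Omega(\varepsilon^{-2}\log k)$ for $k\ge\varepsilon^{-4}$.

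**The sorted simplex, upper bound.** Fix an integer $B\ge1$, and round the first $B$ coordinates down to multiples of $B^{-2}$. The squared error is at most $B^{-3}$. The rounded values encode a partition of an integer that is at most $B^2$. An integer $m$ has at most $\exp(\pi\sqrt{2m/3})$ partitions, so there are at most $e^{CB}$ possibilities.

For $l\ge0$, consider the block of indices $2^lB<j\le2^{l+1}B$. On it, $p_j$ is monotone and at most $1/(2^lB)$. Monotone functions with values in $[0,1]$ have log-covering number at most $C/\delta$ at radius $\delta$ in $L^2(Q)$, for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Take $\delta=2^{l/4}/B$ and let $Q$ be uniform on the block. The block then contributes at most $CB\,2^{-l/4}$ to the log-size and $2^{-l/2}B^{-3}$ to the squared error.

Summing over $l$ gives a cover of log-size $CB$ and radius $CB^{-3/2}$. Moving its centers into the sorted simplex at most doubles the radius. Thus $\log\mathcal N_{\rm sym}(k,r)\le Cr^{-2/3}$ for $r\le1$.

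**The sorted simplex, lower bound.** Let $\gamma=1/(m(2m+1))$, and start from the probability vector $\gamma(2m,2m-1,\dots,1)$, padded with zeros. Add $\pm\frac\gamma4(1,-1)$ to each of the $m$ consecutive pairs of nonzero coordinates. Every resulting vector is sorted.

By the Gilbert–Varshamov bound, there are $e^{\Omega(m)}$ sign patterns, any two of which differ in at least $m/4$ places. The squared distances between the corresponding vectors are at least $m\gamma^2/8=\Omega(m^{-3})$. Take $m$ to be a small constant times $\varepsilon^{-2/3}$. This gives $\log\mathcal N_{\rm sym}(k-2,C\varepsilon)=\Omega(\varepsilon^{-2/3})$ for $k\ge\varepsilon^{-2/3}$, and completes the proof of Theorem 4.3. ∎

## D Proofs for Section 4.3

Suppose that a symmetric matrix $A$ satisfies $\sum_jp_j|A_{ij}|\le\alpha$ for all $i$. The inequality $2|v_iv_j|\le v_i^2p_j/p_i+v_j^2p_i/p_j$ gives
$$|v^\top Av|\le\alpha\sum_iv_i^2/p_i .\tag{D.1}$$
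Integrating along segments shows that log-smooth potentials satisfy $d_\phi\le\mathrm{KL}$ on $\Delta$. Integrating the defining inequality along the path $p^{1-t}q^t$ gives
$$\|\nabla\phi(p)-\nabla\phi(q)\|_\infty\le\|\log p-\log q\|_\infty .\tag{D.2}$$

**Proof of Theorem 4.4, part 1.** Partition the sorted predictions according to the sequence $\lfloor-8\log(p_j)/\varepsilon\rfloor$, $j\in[k]$. This sequence is monotone, and its terms have at most $1+16\varepsilon^{-1}\log k$ possible values. It is determined by their multiplicities, so there are at most $(k+1)^{1+16\varepsilon^{-1}\log k}$ cells. By (C.1) and (D.2), every loss varies by at most $\varepsilon/2$ within a cell. Apply Lemma C.1. ∎

**Proof of Theorem 4.4, part 2.** Let $z_i$ have first two coordinates $0.5$ and $0.3$. Pair the remaining labels, and give each pair the masses $\frac{0.2}{k-2}(\frac32,\frac12)$ in one of the two possible orders. An unpaired label gets mass $\frac{0.2}{k-2}$.

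For large $k$, the Gilbert–Varshamov bound gives $N=e^{\Omega(k)}$ such points with pairwise $\ell_1$ distances at least $0.04$. All their coordinates are at least $1/(10k)\ge k^{-2}$.

Define
$$E_i(p)=\sum_{j\ge3}\frac{(p_j-z_{ij})^2}{p_j+z_{ij}} .$$
Differentiation gives $|\partial_jE_i|\le3$ and $0\le p_j\partial_j^2E_i\le2$, and the mixed derivatives vanish. If $x=\sum_{j\ge3}|p_j-z_{ij}|$, then Cauchy–Schwarz gives $x^2\le E_i(p)(0.4+x)$. So $E_i(p)\le10^{-4}$ implies $x<0.01$. The regions $\{E_i\le10^{-4}\}$ are therefore disjoint, and $\sum_{j\ge3}p_j\le0.21$ on each of them.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[10^{-4},\infty)$. Fix a smooth $\beta$ supported in $[-\frac14,\frac14]$ with $\beta'(0)=1$. For $s\le1/20$, let
$$b_i(p)=\kappa\,\chi(E_i(p))\,s^2\beta\Big(\frac{p_1-1/2}s\Big).$$
The factor depending on $p_1$ and its first two derivatives are bounded by an absolute constant. With the bounds on $E_i$, the product rule gives
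$$\sum_jp_j|\partial_l\partial_jb_i(p)|\le C\kappa\qquad\text{for every }l .$$
Fix an absolute constant $\kappa>0$ with $C\kappa\le\frac14$, and put
$$\phi_\sigma(p)=\tfrac12\sum_jp_j\log p_j+\sum_i\sigma_ib_i(p).$$
By disjointness and (D.1), $\phi_\sigma$ is convex and log-smooth, and $\frac14\mathrm{KL}\le d_{\phi_\sigma}\le\frac34\mathrm{KL}$.

The label distributions in Lemma A.1 now have full support. A prediction on the boundary of $\Delta$ therefore has infinite expected loss, and we may assume that all predictions are interior.

Since $E_i$ does not depend on the first two coordinates,
$$\langle\nabla b_i(q),u\rangle=\kappa s\,\chi(E_i(q))\,\beta'\big((q_1-\tfrac12)/s\big).$$
So (a) and (b) hold with $m=\kappa s$ and $K=\max\beta'$. Condition (c) holds with $D=6s^2$ and $H=\log(10k)$, because $d_{\phi_\sigma}\le\mathrm{KL}\le\chi^2$.

Take $s=\min(1/20,\kappa/200)$ and $\theta=\varepsilon_1/\log(10k)$. For a sufficiently small absolute constant $\varepsilon_1$, the right side of (A.1) is at least
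$$\kappa s/16-6s^2-\varepsilon_1\ \ge\ \kappa s/32-\varepsilon_1\ >\ \varepsilon_1 .$$
Hence $n(\Phi,\varepsilon_1)>\theta N=e^{\Omega(k)}$. ∎
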